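\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adv}{adv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Advantage for Detecting Dense Subhypergraphs\\ When Recovery Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhawan, Mao and Wein found the region of parameters in which low-degree polynomials cannot detect a $G^r(n^\gamma,n^{-\alpha})$ planted in $G^r(n,n^{-\beta})$, for $0<\alpha<\beta<r-1$. We ask how much better than a random guess an efficient test can do in the interior of this region. Assume that polynomial-size circuits cannot exactly recover the planted set when $\gamma$ is replaced by some $\gamma'>\gamma$. We prove that the best advantage of a polynomial-size test is then $\Theta(n^{-\theta})$, where
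\[
\theta=\min\Big\{\alpha m-\gamma\ell+\tfrac12(\ell-\beta m)_+\;:\;\ell,m\in\mathbb N,\ \ell/r\le m\le\tbinom{\ell}{r}\Big\}.
\]
Counting one balanced hypergraph attains this order without any assumption. For $\gamma<1/2$ and $\alpha=\beta\gamma+\eps$ with $\eps$ small, the optimal hypergraph is not a single edge, and $\theta$ depends on the arithmetic of $\beta$. It is $\Theta(\eps)$ for rational $\beta$ and $\Theta(\sqrt\eps)$ for badly approximable $\beta$.

The lower bound is a reduction from exact recovery to detection in the log-density regime. We also show unconditionally that $\theta$ is the exact exponent of the conditional low-degree bound and, if in addition $\alpha>(r-1)\gamma$, of the total variation distance.
\end{abstract}

\tableofcontents

\section{Introduction}

Random hypergraphs with a hidden dense part are a standard source of computational hardness in approximation algorithms, statistics and cryptography \cite{BCCFV,DMW,BJRZ}. The basic task is to decide which of two distributions produced a given $r$-uniform hypergraph on $n$ vertices:
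\begin{itemize}
\item under the \emph{null distribution} $\cQ$, each edge is present independently with probability $q$;
\item under the \emph{planted distribution} $\cP$, each vertex joins a hidden set $Z$ independently with probability $\rho$, and the edge probability inside $Z$ is raised to $p$.
\end{itemize}
We work in the \emph{log-density regime}, in which $p=n^{-\alpha}$, $q=n^{-\beta}$ and $\rho=n^{\gamma-1}$, with $0<\alpha<\beta<r-1$ and $0<\gamma<1$ fixed. Dhawan, Mao and Wein \cite{DMW} proved that polynomials of degree $n^{o(1)}$ do not even weakly separate $\cP$ and $\cQ$ when
\begin{equation}\label{eq:hard}
\alpha>\beta\gamma\qquad\text{and}\qquad\alpha>\beta/2+r(\gamma-1/2).
\end{equation}
If either inequality is strictly reversed, they give a successful test of constant degree.

Their theorem predicts that under \eqref{eq:hard} every efficient test has \emph{advantage} $o(1)$, the advantage being the difference between its acceptance probabilities under $\cP$ and $\cQ$. We determine how far this $o(1)$ can be improved. In cryptographic terms, we determine the level of security that the model offers.

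For planted clique, counting edges gives the optimal advantage under the planted clique conjecture \cite{HS,NR}. The answer here is different. Take $r=2$, $\beta=1/2$, $\gamma=1/4$ and $\alpha=0.135$. The edge count has advantage of order $n^{-0.385}$, while the count of $K_5$ has advantage of order $n^{-0.1}$. Our main result shows that any polynomial-size test that beats $n^{-0.1}$ by a large constant factor can be turned into a polynomial-size circuit that recovers $Z$ exactly, for any $\gamma'>1/4$ and infinitely many $n$.

We prove the corresponding statement at every point of \eqref{eq:hard} and for every $r\ge2$. The exponent is the value of an integer program in two variables, whose solution tells us which hypergraph to count.

\subsection{Relation to prior work}

\paragraph{The log-density regime.}
The threshold $\alpha=\beta\gamma$ goes back to Bhaskara et al.\ \cite{BCCFV}. The lower bound of \cite{DMW} conditions on an event of probability $1-o(1)$ and shows that the low-degree likelihood ratio then has norm $1+o(1)$. Appendix~\ref{app:ld} finds the best polynomial rate that can hold in both of these estimates at once. Low-degree bounds for other planted subgraph models appear in \cite{BJRZ}. Our hypothesis, that recovery is hard, is supported by the low-degree estimation bounds of \cite{SW,LZ} and, for $\gamma\le1/2$, of Fu and Sohn \cite{FS}.

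\paragraph{Hardness amplification.}
Hirahara and Shimizu \cite{HS} related the optimal advantage for planted clique to the planted clique conjecture. Nagda and Raghavendra \cite{NR} obtained the sharp advantage. Nagda and Wein \cite{NW} extended their approach to error tradeoffs in Gaussian models, assuming that strong detection is hard. These are the works closest to ours. Section~\ref{sec:interp} uses a central idea of \cite{NR}: removing the low-degree part of a test and then adding noise produces a test with very few false positives.

Those arguments rely on hypercontractivity or on the expansion of large sets under noise. In our regime, an event such as the presence of a rare subhypergraph does not expand, and such events change the answer. We restore expansion by guessing a bounded number of planted vertices and writing a suitable pattern on them.

\paragraph{Recovery versus detection.}
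For planted clique, recovery reduces to detection \cite{AAK,HS}. The low-degree thresholds for the two tasks agree in the log-density regime when $\gamma<1/2$ \cite{DMW,FS}, but we know of no earlier reduction there. Ours comes from Lemma~\ref{lem:selector}, which bounds the number of planted edges that an efficient rule can select in terms of the total number of edges that it selects.

\paragraph{Tools.}
We use the level-$d$ inequality for global functions of Keller, Lifshitz and Marcus \cite{KLM}, which builds on \cite{KLLM}. Making an event global by passing to a maximal restriction, and decomposing it by doing so repeatedly, are standard steps \cite{GPW,KZ}. Our tests are counts of balanced hypergraphs, as in \cite{DMW}. Balanced graphs with given numbers of vertices and edges were constructed in \cite{RV}, and balanced hypergraphs of given density in \cite{MP}. We need to prescribe both numbers for hypergraphs, so we include a construction.

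\subsection*{Notation}
A \emph{slot} is an $r$-subset of $[n]$, and a hypergraph $Y$ is a $0/1$ vector indexed by slots, which we also view as a set of edges. We write $Y[J]$ for its restriction to the slots inside $J$, and $V(S)$ for the union of a set $S$ of slots. Let $x_+=\max(x,0)$. For a function $f$ of $Y$, let $\partial_ef$ be its value with $Y_e=1$ minus its value with $Y_e=0$. All objects are sequences indexed by $n$, and $n$ is large. An event holds w.h.p.\ if its probability is $1-o(1)$.

\section{Main results}

Fix $r\ge2$ and $0<\alpha<\beta<r-1$. Let $p=n^{-\alpha}$, $q=n^{-\beta}$ and $\bar p=(p-q)/(1-q)$. For $\rho\in[0,1]$ and $s\in[0,\bar p]$, the model $\cP_{\rho,s}$ has independent variables
\[
z_i\sim\Ber(\rho)\quad(i\in[n]),\qquad x_e\sim\Ber(s),\quad G_e\sim\Ber(q)\quad(e\text{ a slot}).
\]
The planted set is $Z=\{i:z_i=1\}$, the planted edges are $X_e=x_e\prod_{i\in e}z_i$, and we observe $Y=G\cup X$. The law of $G$ is $\cQ$. The planted model of \cite{DMW} is $\cP=\cP_\gamma\coloneqq\cP_{n^{\gamma-1},\bar p}$.

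An algorithm is \emph{efficient} if it is a sequence of randomized Boolean circuits of size $n^{O(1)}$. We identify a test with its acceptance probability $f(Y)\in[0,1]$ and set $\adv(f)=|\E_\cP f-\E_\cQ f|$.

\begin{definition}
\emph{Recovery is hard at $\gamma'$} if every efficient estimator $\widehat Z$ satisfies
\[
\limsup_{n\to\infty}\cP_{\gamma'}\big(\widehat Z(Y)=Z\big)<1 .
\]
\end{definition}

Call a pair $(\ell,m)$ of positive integers \emph{admissible} if $\ell/r\le m\le\binom\ell r$. Define
\[
a(\ell,m)=\alpha m-\gamma\ell,\qquad b(\ell,m)=\ell-\beta m,\qquad \theta(\ell,m)=a(\ell,m)+\tfrac12b(\ell,m)_+,
\]
and let $\theta$ be the minimum of $\theta(\ell,m)$ over admissible pairs. For a nonempty edge set $S$, we write $a(S)$, $b(S)$ and $\theta(S)$ for the values at the admissible pair $(|V(S)|,|S|)$. The expected number of copies of $S$ has order $n^{-a(S)}$ in $X$ and order $n^{b(S)}$ in $G$.

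The ratio $\theta(\ell,m)/m$ is a piecewise linear function of $\ell/m\in[0,r]$, with one break at $\beta$. Its values at $0$, $\beta$ and $r$ are $\alpha$, $\alpha-\beta\gamma$ and $\alpha-\beta/2-r(\gamma-1/2)$. So \eqref{eq:hard} gives a constant $\kappa>0$ with
\begin{equation}\label{eq:growth}
\theta(\ell,m)\ge\kappa m .
\end{equation}
In particular, $\theta$ is positive and is attained by finitely many pairs.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ satisfy \eqref{eq:hard}.
\begin{itemize}
\item (Lower bound) Suppose that recovery is hard at some $\gamma'\in(\gamma,1)$. Then every efficient test $f$ has $\adv(f)\le Cn^{-\theta}$ for all large $n$, where $C$ depends only on $r,\alpha,\beta,\gamma$.
\item (Upper bound) There are a fixed hypergraph $H$ and integers $t_n$ such that the test ``$Y$ has at least $t_n$ copies of $H$'' has advantage $\Omega(n^{-\theta})$.
\end{itemize}
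\end{theorem}

We can also describe a test that is optimal up to any polynomially small error. Let
\[
\phi_S(Y)=\prod_{e\in S}\frac{Y_e-q}{\sqrt{q(1-q)}},\qquad L^{(d)}=\sum_{S:\,|V(S)|\le d}(\E_\cP\phi_S)\,\phi_S .
\]
The functions $\phi_S$ form an orthonormal basis of $L^2(\cQ)$, and $L^{(d)}$ is a truncation of the likelihood ratio with no conditioning. Its $L^2$ norm can diverge under \eqref{eq:hard}, which is why \cite{DMW} conditions. The advantage is governed by its $L^1$ distance from $1$.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:hard} and that recovery is hard at some $\gamma'\in(\gamma,1)$. For every $K>0$ there is a constant $d$ such that every efficient test $f$ satisfies
\[
\E_\cP f=\E_\cQ[fL^{(d)}]+O(n^{-K}).
\]
Hence $\adv(f)\le\frac12\E_\cQ|L^{(d)}-1|+O(n^{-K})$. This bound is attained, up to $O(n^{-K})$, by computing $L^{(d)}$ to accuracy $n^{-K}$ and comparing it with $1$.
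\end{theorem}

When $\alpha<(r-1)\gamma$, exhaustive search detects the planted set (see \cite[Section~1.1]{DMW}), so the restriction to efficient tests is needed. On the other side of this line, it can be dropped together with the hypothesis.

\begin{corollary}\label{cor:tv}
If \eqref{eq:hard} holds and $\alpha>(r-1)\gamma$, then the total variation distance between the laws of $Y$ under $\cP$ and $\cQ$ is $\Theta(n^{-\theta})$.
\end{corollary}

Finally, we describe $\theta$ near the log-density threshold. With $\eps=\alpha-\beta\gamma$, we have
\begin{equation}\label{eq:dioph}
\theta(\ell,m)=\eps m+\gamma(\beta m-\ell)_++(\tfrac12-\gamma)(\ell-\beta m)_+ .
\end{equation}
The edge count corresponds to $\theta(r,1)=\eps+(\frac12-\gamma)(r-\beta)$, which stays away from $0$ when $\gamma<1/2$. Recall that $\beta$ is \emph{badly approximable} if $|\ell-\beta m|\ge c/m$ for some $c>0$ and all positive integers $\ell,m$. Quadratic irrationals are examples.

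\begin{proposition}
Fix $r$, $\beta$ and $\gamma<1/2$, and let $\alpha=\beta\gamma+\eps$ with $\eps\downarrow0$. Then $\theta=O(\sqrt\eps)$, and:
\begin{enumerate}
\item if $\beta$ is rational, then $\theta=m_*\eps$ for small $\eps$, where $m_*$ is the least $m$ with $(\beta m,m)$ admissible;
\item if $\beta$ is irrational, then $m\to\infty$ for the minimizing pairs;
\item if $\beta$ is badly approximable, then $\theta=\Theta(\sqrt\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
There is $m_0$ such that all integer pairs with $m\ge m_0$ and $\beta/2\le\ell/m\le r$ are admissible. Dirichlet's theorem gives $1\le m\le\eps^{-1/2}$ and $\ell$ with $|\ell-\beta m|\le\sqrt\eps$. The pair $(m_0\ell,m_0m)$ then shows that $\theta=O(\sqrt\eps)$. By \eqref{eq:dioph}, we also have $\theta(\ell,m)\ge\eps m+\min(\gamma,\frac12-\gamma)|\ell-\beta m|$. For rational $\beta$, the last term is either zero or bounded away from zero. For irrational $\beta$, it is bounded away from zero when $m$ is bounded. For badly approximable $\beta$, it is $\Omega(1/m)$. The three claims follow.
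\end{proof}

\section{Lower bound}

Throughout this section, \eqref{eq:hard} holds and recovery is hard at $\gamma'>\gamma$. Both conditions persist when $\gamma$ is increased slightly, so we may apply any result below at a slightly larger $\gamma$. We first deduce the lower bound from Theorem~\ref{thm:all}, which is proved in Section~\ref{sec:interp}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Let $L_{\ell,m}$ be the part of $L^{(d)}$ with $|V(S)|=\ell$ and $|S|=m$. It has $O(n^\ell)$ terms, each with coefficient $\rho^\ell\big((p-q)/\sqrt{q(1-q)}\big)^m$, where $\rho=n^{\gamma-1}$. Since $\E_\cQ|\phi_S|=(2\sqrt{q(1-q)})^m$, the triangle inequality gives $\E_\cQ|L_{\ell,m}|=O(n^{-a(\ell,m)})$. Orthonormality gives $(\E_\cQ L_{\ell,m}^2)^{1/2}=O(n^{-a(\ell,m)-b(\ell,m)/2})$. Thus $\E_\cQ|L_{\ell,m}|\le C_{\ell,m}n^{-\theta(\ell,m)}$. Apply Theorem~\ref{thm:all} with $K=\theta+1$. Apart from the finitely many minimizing pairs, all contributions to $\adv(f)$ are $o(n^{-\theta})$.
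\end{proof}

We use the following rounding step several times. Call a function $u(Y)$ \emph{estimable} if it is the expected output of an efficient algorithm whose output is $O(1)$. If $u$ is estimable and $\tau\ge n^{-O(1)}$, then a deterministic polynomial-size circuit decides a set $\cC$ with
\begin{equation}\label{eq:round}
\{|u|\ge\tau\}\subseteq\cC\subseteq\{|u|\ge\tau/2\}.
\end{equation}
To see this, average enough runs that the error exceeds $\tau/5$ with probability less than $2^{-n^r}$, and fix coins that work for all inputs. Real parameters and coin biases are built into our circuits with exponentially small error, which we ignore.

\subsection{Resampling and patterns}

A \emph{pattern} $\pi=(J,\zeta,y)$ consists of a set $J\subseteq[n]$, a vector $\zeta\in\{0,1\}^J$ and a hypergraph $y$ on $J$. We identify it with the event $\{z_J=\zeta,\ Y[J]=y\}$ and put $|\pi|=|J|$. A pattern \emph{extends} $\pi$ if its restriction to $J$ is $\pi$. Let $\pi^\circ=(J,0,y)$ be the pattern with the same edges and no planted vertices. Given $\pi$, the pair $(z,Y)$ is a function of the independent \emph{free variables} $z_i$ for $i\notin J$ and $\omega_e=(x_e,G_e)$ for $e\not\subseteq J$.

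To \emph{resample} at rate $\sigma$, choose $U\supseteq J$ by including every other vertex independently with probability $\sigma$. Set $z_i=0$ for $i\notin U$ and redraw $\omega_e$ for $e\not\subseteq U$. Let $T_\sigma^Jh$ be the expectation of $h$ after this step, and let $T_\sigma=T^\varnothing_\sigma$. Resampling maps $\cP_{\rho,s}(\cdot\mid\pi)$ to $\cP_{\sigma\rho,s}(\cdot\mid\pi)$. Its effect on $Y$ is to redraw the slots $e\not\subseteq U$ from $\Ber(q)$. So it needs no knowledge of $z$, and $T^J_\sigma$ preserves estimability.

\begin{lemma}\label{lem:contract}
Let $0<\rho<\sigma\le1$, let $\pi$ be a pattern on $J$, and let $h$ be a function of the free variables. There is a decomposition $h=\sum_{S,W}h_{S,W}$, over sets $S$ of slots not contained in $J$ and sets $W\subseteq[n]\setminus(J\cup V(S))$, with the following properties. Put $I=(W\cup V(S))\setminus J$. Measure $h_{S,W}$ under $\cP_{\rho,s}(\cdot\mid\pi)$ and $T^J_\sigma h_{S,W}$ under $\cP_{\rho/\sigma,s}(\cdot\mid\pi)$.
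\begin{enumerate}
\item Both functions depend only on $\omega_S$ and $z_I$, and have mean zero in each $\omega_e$ with $e\in S$ and each $z_i$ with $i\in W$. In particular, both families are orthogonal.
\item $\|T^J_\sigma h_{S,W}\|_2^2\le\sigma^{|I|}\|h_{S,W}\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the Efron--Stein decomposition in the variables $\omega_e$, and expand the component indexed by $S$ in the variables $z_i$ with $i\notin J\cup V(S)$. This gives $h_{S,W}=u\prod_{i\in W}(z_i-\rho)$, where $u$ depends on $\omega_S$ and $z_{V(S)\setminus J}$ and has mean zero in each $\omega_e$ with $e\in S$. If $V(S)\not\subseteq U$, one of these $\omega_e$ is redrawn and the expectation vanishes. Therefore
\[
T^J_\sigma h_{S,W}=\sigma^{|I|}\,u\prod_{i\in W}(z_i-\rho/\sigma).
\]
This proves the first claim. Replacing $\rho$ by $\rho/\sigma$ multiplies the variance of $z_i$, and the probability of each value of $z_i$, by at most $1/\sigma$. So the ratio of the squared norms is at most $\sigma^{2|I|}\sigma^{-|I|}$.
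\end{proof}

We use the following result \cite[Theorem~1.5]{KLM}. Let $h$ be a $\{0,1\}$-valued function on a power of a finite probability space, and let $R>1$ and $1\le j\le\frac14\log(1/\E h)$. Suppose that fixing any $i\le j$ coordinates leaves $h$ with mean at most $R^i\,\E h$. Then the level-$j$ part of its Efron--Stein decomposition satisfies
\begin{equation}\label{eq:klm}
\|h^{=j}\|_2^2\le(\E h)^2\big(C_0R^2\log(1/\E h)/j\big)^j,
\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}\label{lem:global}
For all $\eta,K>0$ there is $\delta=\delta(r,\eta,K)>0$ with the following property. Let $\sigma=n^{-\eta}$, $0<\rho<\sigma$ and $0<s\le\bar p$. Let $\pi$ be a pattern on $J$, and let $\cA$ be an event determined by $(z,Y)$. Suppose that $\mu\coloneqq\cP_{\rho,s}(\cA\mid\pi)\ge n^{-K}$, and that
\[
\cP_{\rho,s}(\cA\mid\pi')\le n^{\delta(|\pi'|-|\pi|)}\mu\quad\text{for every $\pi'$ extending $\pi$.}
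\]
Then $\cP_{\rho/\sigma,s}\big(T^J_\sigma\one_\cA\ge\mu/2\;\big|\;\pi\big)=1-o(1)$.
\end{lemma}

\begin{proof}
Let $t=\lceil K/\eta\rceil$, $\delta=\eta/(8r2^t)$ and $h=\one_\cA$. The mean of $T^J_\sigma h$ is $\mu$, so it suffices to show that its variance is $o(\mu^2)$. We use Lemma~\ref{lem:contract}. The terms with $|I|>t$ contribute at most $\sigma^{t+1}\mu\le\sigma\mu^2$.

For the other terms, group the free variables into coordinates indexed by nonempty sets $B\subseteq[n]\setminus J$ with $|B|\le r$. Coordinate $B$ holds all $\omega_e$ with $e\setminus J=B$, and also $z_i$ if $B=\{i\}$. A term with $1\le|I|\le t$ has mean zero and depends on at most $2^t$ coordinates. Hence these terms contribute at most $\sigma\sum_{j=1}^{2^t}\|h^{=j}\|_2^2$, where levels refer to the grouped coordinates.

If $i$ coordinates are fixed, the mean of $h$ is an average of values $\cP_{\rho,s}(\cA\mid\pi')$ with $|\pi'|\le|\pi|+ri$. It is therefore at most $R^i\mu$, where $R=n^{\delta r}$. To apply \eqref{eq:klm}, pad the coordinates with unused variables so that they have a common law. Also multiply $h$ by $8\cdot2^t$ fair $0/1$ bits, each in a new coordinate. This ensures the condition on $j$, preserves the bound on restrictions because $R\ge2$, and costs only a constant factor. We obtain $\|h^{=j}\|_2^2=O\big(\mu^2(R^2\log n)^j\big)$ for $j\le2^t$. The variance is thus at most $\mu^2n^{-3\eta/4+o(1)}$.
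\end{proof}

\subsection{From one vertex to exact recovery}

The next lemma says that an efficient test cannot tell whether the vertices of a pattern are planted. It is the only place where we use the hardness of recovery.

\begin{lemma}\label{lem:seed}
Fix $0<\gamma''<\gamma'$. Let $0<\rho\le n^{\gamma''-1}$, $0<s\le\bar p$ and $|\pi|=O(1)$. Every efficient test $f$ satisfies
\[
\E_{\rho,s}[f\mid\pi]-\E_{\rho,s}[f\mid\pi^\circ]=o(1).
\]
If $\alpha>(r-1)\gamma''$, this holds for all tests, with no hypothesis on recovery.
\end{lemma}

\begin{proof}
Let $\pi=(J,\zeta,y)$. We may assume that $f$ starts by overwriting $Y[J]$ with $y$, so that it ignores these slots. Suppose that the difference is bounded away from zero for infinitely many $n$, and consider only those $n$. Change $\zeta$ to $0$ one entry at a time. This gives vectors $\zeta^0,\zeta^1$ that differ only at one vertex $j_0$, where $\zeta^i_{j_0}=i$, such that
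\begin{equation}\label{eq:gap}
\big|\E_{\rho,s}[f\mid z_J=\zeta^1]-\E_{\rho,s}[f\mid z_J=\zeta^0]\big|=\Omega(1).
\end{equation}
Couple the two cases by using the same free variables. They differ only if, in the first case, some $e\ni j_0$ with $e\not\subseteq J$ has $X_e=1$. This has probability $O(n^{(r-1)\gamma''-\alpha})$. So \eqref{eq:gap} forces $\alpha\le(r-1)\gamma''$, which proves the last sentence of the lemma. It also shows that $k\coloneqq n^{\gamma'}$ satisfies $pk^{r-1}=n^{\Omega(1)}$. We now recover $Z$ from $Y\sim\cP_{\gamma'}$, which will be a contradiction. Put $\rho'=k/n$.

\emph{Independent samples.} Keep each slot of $Y$ with probability $s/\bar p$, and otherwise redraw it from $\Ber(q)$. This gives $Y'\sim\cP_{\rho',s}$ with the same $Z$. For an injection $w:J\to[n]$, choose $t=\lceil\log^2n\rceil$ disjoint blocks of size $n'=\lfloor(n-|J|)/t\rfloor$ outside $w(J)$. Build one hypergraph on $[n]$ from each block as follows. Retain each vertex of the block with probability $\lambda=(n-|J|)\rho/(n'\rho')=o(1)$. Send $w(j)$ to $j$, and send the retained vertices into $[n]\setminus J$ by a uniformly random injection. Copy the slots among these vertices from $Y'$, and draw all other slots from $\Ber(q)$.

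Condition on $z\circ w=\zeta^i$. Apart from the slots inside $J$, the $t$ hypergraphs are independent. Each is distributed as under $\cP_{\rho,s}(\cdot\mid z_J=\zeta^i)$, except that the number of planted vertices outside $J$ is $\Bin(n',\lambda\rho')$ instead of $\Bin(n-|J|,\rho)$. These two laws have the same mean. The total variation distance from a binomial law to the Poisson law with the same mean is at most its success probability \cite{BH}, so the two laws are $o(1)$ apart. By \eqref{eq:gap} and Hoeffding's inequality, the fraction of the $t$ hypergraphs accepted by $f$ determines $i$ with error probability $\exp(-\Omega(\log^2n))$. So w.h.p.\ the answer is correct for all $w$ with $z\circ w\in\{\zeta^0,\zeta^1\}$.

\emph{A list containing $Z$.} For each injection $w'$ of $J\setminus\{j_0\}$ into $[n]$, form a candidate set. It consists of the vertices $w'(j)$ with $\zeta^0_j=1$, and of those $v$ outside the image of $w'$ for which the extension $j_0\mapsto v$ gets the answer $1$. W.h.p.\ some $w'$ has $z\circ w'$ equal to the restriction of $\zeta^0$, and its candidate is $Z$. There are $n^{O(1)}$ candidates.

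\emph{Choosing from the list.} Let $\Delta=cpk^{r-1}$ for a small constant $c=c(r)>0$. Call a set $A$ \emph{dense} if $|A|\le2k$ and $Y[A]$ has minimum degree at least $\Delta$. By Chernoff bounds, $Z$ is dense w.h.p. Condition on $Z$ with $|Z|\le2k$. If $A$ is dense and $W=A\setminus Z$ is nonempty, then at least $|W|\Delta/r$ edges inside $Z\cup W$ meet $W$. There are at most $|W|(4k)^{r-1}$ such slots, each present with probability $q$. For a fixed $W$ this has probability at most $O(q/p)^{|W|\Delta/r}\le n^{-2|W|}$. A union bound over $W$ shows that w.h.p.\ every dense set lies in $Z$. The largest dense candidate is then $Z$.
\end{proof}

\subsection{Selecting planted edges}

Consider a symmetric rule that selects some edges of $Y$. Up to constant factors, $A$ below is the expected number of planted edges selected, and $B$ is the expected number of all edges selected. We use three nested sets because the rounding in \eqref{eq:round} need not respect symmetry. Let $e_0=[r]$, and call an event \emph{symmetric} if it is invariant under permutations of $[n]\setminus e_0$.

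\begin{lemma}\label{lem:selector}
Let $\rho=2n^{\gamma-1}$ and $0<s\le\bar p$. Let $\cA\subseteq\cC\subseteq\cB$ be sets of hypergraphs such that $\cA$ and $\cB$ are symmetric, $\cA$ does not depend on the slot $e_0$, and $\cC$ is efficiently decidable. Put
\[
A=n^r\,\cP_{\rho,s}(X_{e_0}=1,\ Y\in\cA),\qquad B=n^r\,\cP_{\rho,s}(Y_{e_0}=1,\ Y\in\cB).
\]
If $A>0$, then $\min(A,A/\sqrt B)\le n^{-\theta+o(1)}$.
\end{lemma}

\begin{proof}
Write $\Pr$ for $\cP_{\rho,s}$. Let $\pi_0$ be the pattern on $e_0$ in which all vertices are planted and the edge is present. With $\nu=\Pr(\cA\mid\pi_0)$, we have $A=n^r\rho^rs\nu$. We need only consider those $n$ with $A\ge n^{-\theta}$. Then $\nu/2\ge n^{-K}$ for $K=\theta+r+1$. Fix $\eta>0$ with $\gamma+2\eta<\gamma'$, let $\sigma=n^{-\eta}$, and take $\delta$ from Lemma~\ref{lem:global}.

\emph{Step 1: a pattern that accounts for $\cA$.} A \emph{copy} of a pattern is its image under a permutation of $[n]\setminus e_0$. Set $\cA_1=\cA$. While $\Pr(\cA_i\mid\pi_0)\ge\nu/2$, choose an extension $\pi_i$ of $\pi_0$ that maximizes $n^{-\delta|\pi_i|}\Pr(\cA_i\mid\pi_i)$. Let $\cA_{i+1}$ be the part of $\cA_i$ on which no copy of $\pi_i$ occurs. Each $\cA_i$ is a symmetric event determined by $(z,Y)$.

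Comparison with $\pi_0$ gives $|\pi_i|\le r+K/\delta$. No later $\pi_j$ is a copy of $\pi_i$, since that would give $\Pr(\cA_j\mid\pi_j)=0$. So the process stops after $O(1)$ steps, and for some $i$,
\begin{equation}\label{eq:account}
\Pr(\cA_i\text{ and some copy of $\pi_i$ occurs}\mid\pi_0)=\Omega(\nu).
\end{equation}
Write $\pi=\pi_i=(J,\zeta,y)$ and $\mu=\Pr(\cA_i\mid\pi)$. Then $n^{-K}\le\mu\le1$. For $e_0\subseteq J'\subseteq J$, put $b_{J'}=|J'|-\beta|y[J']|$. Let $J_*$ minimize $b_{J'}$, and let $b_*$ be the minimum.

\emph{Step 2: an upper bound on $A$.} Let $\pi_*$ be the restriction of $\pi$ to $J_*$. By the maximality of $\pi$, we have $\Pr(\cA_i\mid\pi_*)\le\mu$. Let $S$ be the set of edges of $y[J_*]$ all of whose vertices have $\zeta=1$. It contains $e_0$. Whenever a copy of $\pi$ occurs, so does a copy of $\pi_*$. A union bound in \eqref{eq:account} therefore gives
\[
\nu=O(\mu)\,n^{|J_*|-r}\Pr(\pi_*\mid\pi_0),\qquad
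\Pr(\pi_*\mid\pi_0)\le\rho^{|V(S)|-r}\,p^{|S|-1}\,q^{|y[J_*]|-|S|}.
\]
Multiply by $n^r\rho^rs$ and use $s\le p$. Noting also that $y[V(S)]=S$, we obtain
\begin{equation}\label{eq:A}
A=O\big(\mu\,n^{b_*-a(S)-b(S)}\big),\qquad b_*\le b(S).
\end{equation}

\emph{Step 3: the pattern need not be planted.} By maximality, Lemma~\ref{lem:global} applies to $\cA_i$ and $\pi$. The estimable function $u=T^J_\sigma\one_\cC$ is at least $T^J_\sigma\one_{\cA_i}$, so $u\ge\mu/2$ w.h.p.\ under $\cP_{\rho/\sigma,s}(\cdot\mid\pi)$. Round $u$ by \eqref{eq:round} with $\tau=\mu/2$, and apply Lemma~\ref{lem:seed} with $\gamma''=\gamma+2\eta$. It follows that $u\ge\mu/4$ w.h.p.\ under $\cP_{\rho/\sigma,s}(\cdot\mid\pi^\circ)$. Taking the mean of $u$ gives
\begin{equation}\label{eq:unplant}
\Pr(\cB\mid\pi^\circ)\ge\Pr(\cC\mid\pi^\circ)\ge\mu/5 .
\end{equation}

\emph{Step 4: a lower bound on $B$.} Let $N$ count the injections $J\setminus e_0\to[n]\setminus e_0$ for which the corresponding copy of $\pi^\circ$ occurs. We have $\Pr(\pi^\circ\mid\pi_0^\circ)=(1-o(1))q^{|y|-1}$. By \eqref{eq:unplant} and the symmetry of $\cB$,
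\begin{equation}\label{eq:NB}
\E[N\one_\cB\mid\pi_0^\circ]=\Omega\big(\mu\,n^{b_J-(r-\beta)}\big).
\end{equation}
We claim that $\E[N^j\mid\pi_0^\circ]=O(n^{j(b_J-b_*)})$ for each fixed $j$. Add the $j$ copies one at a time, and let $J'\supseteq e_0$ be the part of $J$ that the new copy maps into $e_0$ or into earlier copies. There are $O(n^{|J|-|J'|})$ choices for this copy. Each of its edges not inside $J'$ is a new slot containing an unplanted vertex, and is present with probability $q$. So the copy contributes a factor $O(n^{b_J-b_{J'}})=O(n^{b_J-b_*})$, as claimed.

Fix $\xi>0$ and let $N_0=n^{b_J-b_*+\xi}$. Then
\[
\E[N\one_{N>N_0}\mid\pi_0^\circ]\le N_0^{1-j}\,\E[N^j\mid\pi_0^\circ]=O(n^{b_J-b_*-\xi(j-1)}).
\]
For a large constant $j$ this is negligible compared with \eqref{eq:NB}, because $\mu\ge n^{-K}$ and $|b_*|=O(1)$. Dividing \eqref{eq:NB} by $N_0$ therefore gives $\Pr(\cB\mid\pi_0^\circ)=\Omega(\mu\,n^{b_*-(r-\beta)-\xi})$. Since $\Pr(\pi_0^\circ)=(1-o(1))q$, we conclude that $B=\Omega(\mu\,n^{b_*-\xi})$.

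Together with \eqref{eq:A} and $\mu\le1$, this yields
\[
A=O(n^{-a(S)}),\qquad A/\sqrt B=O(n^{-a(S)-b(S)/2+\xi/2}).
\]
The smaller of the two is $O(n^{-\theta(S)+\xi/2})$. Here $\theta(S)\ge\theta$, and $\xi$ is arbitrary.
\end{proof}

A test gives such a rule: select the edges to which a smoothed version of the test is sensitive.

\begin{proposition}\label{prop:first}
Every efficient test $f$ has $\adv(f)\le n^{-\theta+o(1)}$.
\end{proposition}

\begin{proof}
By relabeling the input at random, we may assume that $f$ is invariant under all permutations of $[n]$. Let $F=T_{1/2}f$, $\rho=2n^{\gamma-1}$ and $\Phi(s)=\E_{\rho,s}F$. Then $\adv(f)=|\Phi(\bar p)-\Phi(0)|$, and
\[
\Phi'(s)=\sum_e\E_{\rho,s}\big[\one_{e\subseteq Z}\,(1-G_e)\,\partial_eF\big].
\]
Hence $|\Phi'(s)|\le n^r$ and $s|\Phi'(s)|\le n^r\,\E_{\rho,s}\big[X_{e_0}|\partial_{e_0}F|\big]$. Split both $s$ and $|\partial_{e_0}F|$ into dyadic ranges above $n^{-r-\theta}$. This gives $s\in(0,\bar p]$ and $\tau\in[n^{-r-\theta},1]$ such that
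\[
\adv(f)=O(\log^2n)\,(n^{-\theta}+\tau A).
\]
Here $A$ and $B$ are defined as in Lemma~\ref{lem:selector} from the sets $\cA=\{|\partial_{e_0}F|\ge\tau\}$ and $\cB=\{|\partial_{e_0}F|\ge\tau/2\}$. The set $\cC$ between them is provided by \eqref{eq:round}.

The variance of $F$ in the single variable $\omega_e$ is $p_e(1-p_e)(\partial_eF)^2$, where $p_e\le1/2$ is the probability that $Y_e=1$ given $z$. By Lemma~\ref{lem:contract} with $J=\varnothing$, and because $|S|\le2^{|V(S)|}$,
\[
\sum_e\E_{\rho,s}\big[Y_e(\partial_eF)^2\big]\le2\sum_{S,W}|S|\,\|T_{1/2}f_{S,W}\|_2^2\le2\sum_{S,W}\|f_{S,W}\|_2^2\le2 .
\]
So $\tau^2B=O(1)$. As $\tau\le1$, either $A=0$ or $\tau A=O(\min(A,A/\sqrt B))$. Lemma~\ref{lem:selector} completes the proof.
\end{proof}

\subsection{One-sided tests and interpolation}\label{sec:interp}

We next show that an efficiently decidable event that is very rare under $\cQ$ is also rare under $\cP$. It is important that $K'$ below does not depend on the size of the circuit.

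\begin{lemma}\label{lem:onesided}
For every $K>0$ there is $K'$ such that every efficiently decidable set $\cC$ with $\cQ(\cC)\le n^{-K'}$ has $\cP(\cC)\le n^{-K}$ for all large $n$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ such that $\gamma+\eta$ is less than $\gamma'$ and satisfies \eqref{eq:hard}. Let $\sigma=n^{-\eta}$, take $\delta$ from Lemma~\ref{lem:global}, and put $t=\lceil K/\delta\rceil$ and $K'=K+t+\beta t^r+1$. Suppose that $\cP(\cC)>n^{-K}$ for infinitely many $n$, and consider only those $n$.

Let $\pi=(J,\zeta,y)$ maximize $n^{-\delta|\pi|}\cP(\cC\mid\pi)$. Then $|J|\le t$ and $\mu\coloneqq\cP(\cC\mid\pi)\ge n^{-K}$. For an injection $w:J\to[n]$, define an estimable function $u_w(Y)$ as follows: relabel $Y$ so that $w(j)$ becomes $j$, overwrite the slots inside $J$ with $y$, and evaluate $T^J_\sigma\one_\cC$. By \eqref{eq:round}, an efficient test accepts when $\max_wu_w\ge\mu/2$ and rejects when $\max_wu_w<\mu/4$.

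We have $\E_\cQ u_w=\cQ(\cC\mid Y[J]=y)\le n^{-K'+\beta t^r}$. By Markov's inequality and a union bound, the test accepts with probability at most $4/n$ under $\cQ$.

Under $\cP_{\gamma+\eta}$, let $M$ be the expected number of injections $w$ with $z\circ w=\zeta$. Since $|Z|$ is concentrated, w.h.p.\ there are at least $M/2$ of them. By Lemma~\ref{lem:global}, the expected number of them with $u_w<\mu/2$ is $o(M)$. So the test accepts w.h.p., which contradicts Proposition~\ref{prop:first} at $\gamma+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Choose $\eta>0$ such that $\gamma+2\eta$ is less than $\gamma'$ and satisfies \eqref{eq:hard}. Put $\sigma=n^{-\eta}$, $d=\lceil K/\eta\rceil$ and $K_1=K+2d$. Expand $f$ in the basis $\phi_S$, and let $f_\ell$ be the part with $|V(S)|=\ell$. Then $T_xf=\sum_\ell x^\ell f_\ell$. For $x\in[0,1]$, define
\[
\Psi(x)=\E_{\cP_{\gamma+\eta}}[T_xf]=\sum_\ell c_\ell x^\ell,\qquad c_\ell=\E_{\cP_{\gamma+\eta}}f_\ell .
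\]
We have $\E_\cP f=\Psi(\sigma)$ and $\E_\cQ[fL^{(d)}]=\sum_{\ell\le d}c_\ell\sigma^\ell$.

Let $D\ge K_1$ be a large integer constant. Let $\Lambda(x)=\sum_{i=0}^D\lambda_i(x)\Psi(i/D)$ be the Lagrange interpolant of $\Psi$ at the points $i/D$. Since $0\le\Psi\le1$, its coefficients $\Lambda_0,\dots,\Lambda_D$ are $O(1)$. We claim that
\begin{equation}\label{eq:interp}
\max_{x\in[0,1]}|\Psi(x)-\Lambda(x)|=O(n^{-K_1}).
\end{equation}
Let $x$ attain the maximum, and consider the estimable function
\[
u=T_{\sigma x}f-\sum_{i=0}^D\lambda_i(x)\,T_{\sigma i/D}f .
\]
It satisfies $|u|=O(1)$ and $\E_{\cP_{\gamma+2\eta}}u=\Psi(x)-\Lambda(x)$. The coefficient of $f_\ell$ in $u$ vanishes for $\ell\le D$ and is $O(\sigma^\ell)$ for $\ell>D$. Thus $\E_\cQ u^2=O(\sigma^{2D})$. Let $\cC$ be given by \eqref{eq:round} with $\tau=n^{-K_1}$. Then $\cQ(\cC)=O(n^{2K_1-2\eta D})$. If $D$ is large enough, Lemma~\ref{lem:onesided} at $\gamma+2\eta$ gives $\cP_{\gamma+2\eta}(\cC)\le n^{-K_1}$. As $|u|<n^{-K_1}$ outside $\cC$, this proves \eqref{eq:interp}.

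It remains to compare the first coefficients of $\Lambda$ and $\Psi$. The function $\E[f\mid z]$ takes values in $[0,1]$, so the coefficient of $\prod_{i\in I}z_i$ in its multilinear expansion is at most $2^{|I|}$ in absolute value. Hence $|c_\ell|\le(2n^{\gamma+\eta})^\ell\le n^\ell$ for all $\ell$. For $x\le n^{-2}$, the terms of $\Psi(x)$ with $\ell>D$ therefore sum to $O(n^{-D})$. By \eqref{eq:interp}, the polynomial $\sum_{\ell\le D}(\Lambda_\ell-c_\ell)x^\ell$ is $O(n^{-K_1})$ on $[0,n^{-2}]$. Its degree is bounded, so $|\Lambda_\ell-c_\ell|=O(n^{2\ell-K_1})$, which is $O(n^{-K})$ for $\ell\le d$. Finally, since $\sigma^d\le n^{-K}$,
\[
\Psi(\sigma)=\Lambda(\sigma)+O(n^{-K})=\sum_{\ell\le d}\Lambda_\ell\sigma^\ell+O(n^{-K})=\sum_{\ell\le d}c_\ell\sigma^\ell+O(n^{-K}).
\]
The statements about the advantage follow because $\E_\cQ L^{(d)}=1$ and $L^{(d)}$ has $n^{O(1)}$ terms.
\end{proof}

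\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Choose $\gamma'>\gamma$ with $\alpha>(r-1)\gamma'$. Then Lemma~\ref{lem:seed} holds unconditionally for all tests. Efficiency was used in this section only to invoke that lemma, so every test has advantage $O(n^{-\theta})$. The test in Theorem~\ref{thm:main} gives the matching bound.
\end{proof}

\section{Upper bound}

This section assumes only \eqref{eq:hard}. A hypergraph $H$ with $\ell$ vertices and $m$ edges is \emph{balanced} if $|V(S)|\ge(\ell/m)|S|$ for every set $S$ of its edges.

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
Take $H$ from Proposition~\ref{prop:H}. Write $a=a(H)$, $b=b(H)$ and $v=n^{b_+/2}$, and let $N(\cdot)$ count copies of $H$. Lemma~\ref{lem:jump} gives an interval $W$ of $O(v)$ integers and a positive integer $h=\Theta(n^{a_+-a})$. Since $a+b_+/2=\theta>0$, we have $h=O(v)$. Choose $t$ uniformly from the $O(v)$ integers in $[\min W+1,\max W+h]$. Because $N(Y)\ge N(G)$ always, the average advantage of the test $\one\{N\ge t\}$ is
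\[
\cP\big(N(G)<t\le N(Y)\big)=\Omega(n^{-a_+}h/v)=\Omega(n^{-a-b_+/2})=\Omega(n^{-\theta}).
\]
Some value $t=t_n$ does at least as well as the average.
\end{proof}

\subsection{Balanced hypergraphs of a given size}

\begin{lemma}\label{lem:balanced}
If $(\ell,m)$ is admissible and $\ell\le(r-1)m$, there is a balanced $r$-uniform hypergraph with $\ell$ vertices and $m$ edges.
\end{lemma}

\begin{proof}
The assumptions force $\ell>r$. Let $M=\binom\ell r$, so that $M/\ell=\binom{\ell-1}{r-1}/r$.

Suppose first that $m/\ell\ge\lfloor M/\ell\rfloor$. Since $\binom{\ell-2}{r-2}\ge r-1$,
\[
\frac m\ell\ge\frac1r\left(\binom{\ell-1}{r-1}-(r-1)\right)\ge\frac1r\binom{\ell-2}{r-1}.
\]
A set of $j<\ell$ vertices contains only $\frac jr\binom{j-1}{r-1}\le jm/\ell$ slots. So every choice of $m$ edges is balanced.

Otherwise $\lceil m/\ell\rceil\le M/\ell$. Partition $[0,1)$ into $\ell$ equal half-open intervals $I_0,\dots,I_{\ell-1}$. Also partition it into $m$ equal half-open intervals, which we call arcs. We will assign distinct $r$-subsets of $\mathbb Z/\ell\mathbb Z$ to the arcs, so that the set assigned to an arc contains every $i$ for which $I_i$ meets the arc. Any $j$ arcs have total length $j/m$ and so meet at least $j\ell/m$ of the $I_i$. The assigned sets therefore form a balanced hypergraph.

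An arc has length at most $(r-1)/\ell$. If it starts in $I_i$, it can thus meet only $I_i,\dots,I_{i+r-1}$. To the last arc starting in $I_i$, if there is one, assign the cyclic interval $\{i,\dots,i+r-1\}$. The $\ell$ cyclic intervals are distinct because $\ell>r$. The other arcs starting in $I_i$ lie inside $I_i$, and there are at most $\lceil m/\ell\rceil-1\le(M-\ell)/\ell$ of them. The $M-\ell$ sets that are not cyclic intervals form a regular hypergraph, so any $j$ vertices meet at least $j(M-\ell)/\ell$ of them. Hall's theorem completes the assignment.
\end{proof}

\begin{proposition}\label{prop:H}
There is a balanced hypergraph $H$ with $\theta(H)=\theta$ such that $b(S)\ge b(H)$ for every nonempty set $S$ of its edges.
\end{proposition}

\begin{proof}
If $\theta(r,1)=\theta$, take a single edge. Otherwise let $(\ell,m)$ be a minimizing pair, and write $b=b(\ell,m)$. We use \eqref{eq:dioph}. If $\gamma\ge1/2$, then $b<0$, since $0\le b\le(r-\beta)m$ would give $\theta(\ell,m)\ge m\,\theta(r,1)$. If $\gamma<1/2$, then $b<r-\beta$, since otherwise $\theta(\ell,m)\ge\theta(r,1)$. In both cases $\ell\le(r-1)m$, because $\ell\ge(r-1)m+1$ implies $b\ge r-\beta$. Take $H$ from Lemma~\ref{lem:balanced}.

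Balance gives $b(S)\ge b|S|/m$, which suffices if $b\le0$. If $b>0$, then $\gamma<1/2$ and $b(S)>0$. In that case $b(S)<b$ would give $\theta(S)<\theta(H)$, contrary to minimality.
\end{proof}

\subsection{The effect of planting on the count}

\begin{lemma}\label{lem:jump}
With $H,a,b,v,N$ as above, there are an interval $W$ of $O(v)$ integers and a positive integer $h=\Theta(n^{a_+-a})$ such that
\[
\cP\big(N(G)\in W\text{ and }N(Y)\ge N(G)+h\big)=\Omega(n^{-a_+}).
\]
\end{lemma}

\begin{proof}
Summing over the set $S\neq\varnothing$ of edges shared by two copies gives
\[
\Var N(G)=\sum_SO(n^{2b-b(S)})=O(n^b).
\]
By Chebyshev's inequality, some interval $W$ of $O(v)$ integers contains $N(G)$ with probability at least $1/2$.

Next, $\E N(X)=\Theta(n^{-a})$. Let $H$ have $\ell$ vertices and $m$ edges. If two copies share $\ell'$ vertices and $m'$ edges, then $\ell'\ge\ell m'/m$ by balance, so $\alpha m'-\gamma\ell'\le am'/m\le a_+$. Hence $\E N(X)^2=O(n^{-2a+a_+})$. By the Paley--Zygmund inequality, $N(X)\ge\E N(X)/2$ with probability $\Omega(n^{-a_+})$.

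Fix such an $X$. Since $G$ is independent of $X$, the probability that at least half of the copies in $X$ also lie in $G$ is at most $2q$. So with conditional probability at least $1/2-2q$, we have both $N(G)\in W$ and $N(Y)-N(G)\ge\E N(X)/4$. Take $h=\lceil\E N(X)/4\rceil$.
\end{proof}

\appendix

\section{The rate in the conditional low-degree bound}\label{app:ld}

For an event $\cE$ determined by $(z,x,G)$, the conditional low-degree norm of \cite{DMW} is given by $\|L'_{\le D}\|^2=\sum_{|S|\le D}\E_\cP[\phi_S\mid\cE]^2$. Their lower bound is proved by finding $\cE$ for which
\[
\mathrm{err}_D(\cE)\coloneqq\cP(\cE^c)+\big(\|L'_{\le D}\|^2-1\big)^{1/2}=o(1).
\]
The following statement needs no computational hypothesis.

\begin{proposition}
Assume \eqref{eq:hard} and $D=n^{o(1)}$. Some event has $\mathrm{err}_D(\cE)=O(n^{-\theta})$. If $D$ is at least the number of edges of the hypergraph $H$ in Proposition~\ref{prop:H}, then no event has $\mathrm{err}_D(\cE)=O(n^{-\theta-c})$ with $c>0$ constant.
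\end{proposition}

\begin{proof}
Let $\cE$ be the event that $X$ contains no $S$ with $|S|\le D$ and $b(S)<0$. Averaging over $G$ gives
\[
\E_\cP[\phi_S\one_\cE]=\big((1-q)/q\big)^{|S|/2}\,\cP(S\subseteq X,\ \cE),
\]
which vanishes for every excluded $S$. There are at most $n^\ell(rm)^{rm}$ sets $S$ with $\ell$ vertices and $m$ edges, and each lies in $X$ with probability at most $n^{(\gamma-1)\ell}p^m$. Summing over admissible pairs with $m\le D$,
\[
\cP(\cE^c)\le\sum_{b(\ell,m)<0}(rm)^{rm}n^{-\theta(\ell,m)},\qquad
\cP(\cE)^2\big(\|L'_{\le D}\|^2-1\big)\le\sum_{b(\ell,m)\ge0}(rm)^{rm}n^{-2\theta(\ell,m)}.
\]
By \eqref{eq:growth} and $D=n^{o(1)}$, the terms with $m$ above a large constant are negligible. The two sums are therefore $O(n^{-\theta})$ and $O(n^{-2\theta})$.

Conversely, suppose that $\mathrm{err}_D(\cE)=O(n^{-\theta-c})$. In the notation of Lemma~\ref{lem:jump}, let $u=(N-\E_\cQ N)/v$. We claim that $\E_\cQ u^j=O(1)$ for each even $j$. A $j$-tuple of copies of $H$ contributes to this moment only if each copy shares an edge with another, so the copies form at most $j/2$ clusters. Add the copies of a cluster so that each one after the first shares a nonempty edge set $S$ with the earlier ones. The first contributes a factor $O(n^b)$, and each later one a factor $O(n^{b-b(S)})=O(1)$. This proves the claim.

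Since $\E u(G)=0$, H\"older's inequality with large $j$ gives $\E[u(G)\one_\cE]=-\E[u(G)\one_{\cE^c}]=o(n^{-\theta})$. Also $u(Y)\ge u(G)$ and $a_+\le\theta$, so Lemma~\ref{lem:jump} gives
\[
\E\big[(u(Y)-u(G))\one_\cE\big]\ge\frac hv\big(\Omega(n^{-a_+})-\cP(\cE^c)\big)=\Omega(n^{-\theta}).
\]
Thus $\E[u(Y)\mid\cE]=\Omega(n^{-\theta})$. But $u$ has degree at most $D$, and under $\cQ$ it has mean zero and norm $O(1)$. By the Cauchy--Schwarz inequality, $\E[u(Y)\mid\cE]=O(\mathrm{err}_D(\cE))$, a contradiction.
\end{proof}

\end{document}
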